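\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathsf{C}}
\newcommand{\CC}{\mathsf{C}^{\oplus}}
\newcommand{\CN}{\mathsf{C}^{\oplus}_{\mathrm{norm}}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\nf}[1]{\lceil #1\rceil}

\title{A Short Proof of the Reduction from XOR to the XOR-free Case\\
for Dominated Horn Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tools such as ProVerif analyze cryptographic protocols by asking whether
an atom is derivable from a Horn theory. K\"usters and Truderung showed
how to remove the algebraic properties of the exclusive OR (XOR) from this
question. They translate a theory $T$ into a theory $T^+$ such that a goal
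follows from $T$ modulo XOR exactly if it follows from $T^+$
syntactically. Here $T$ consists of the intruder's XOR rule and
\emph{dominated} clauses, in which every XOR has an argument in the span
of a fixed finite set of messages. The goal is dominated and in normal
form.

In this paper, we give a short, self-contained proof of their theorem, for
the same $T^+$. The original proof traces non-dominated subterms back
through a derivation. We replace this analysis by a retraction of a vector
space over $\mathbb F_2$, defined one coset at a time. The new proof also
removes the assumption that every variable in the conclusion of a clause
occurs in a premise.
\end{abstract}

\section{Introduction}

A protocol and its intruder can be described by Horn clauses over a
predicate $\I$, where $\I(m)$ says that the intruder may learn $m$.
Secrecy of $m$, for any number of sessions, follows if $\I(m)$ is not
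derivable \cite{Bla}. If the protocol uses XOR, the intruder has the
\emph{$\oplus$-rule} $\I(x),\I(y)\to\I(x\oplus y)$, and derivations are
taken modulo the equations of XOR.

The main theorem of K\"usters and Truderung \cite[Theorem~1]{KT}
eliminates these equations for dominated theories. Its difficult direction
is completeness. The $\oplus$-rule builds sums of unbounded length, and
the other clauses may copy these sums deep into messages. One has to show
that such sums are never needed to reach a dominated goal.

\paragraph{Contribution of this paper.}
We give a simpler proof of that theorem. In \cite{KT}, a derivation is
fixed, and the summands of an offending sum are replaced by their
``types'', which are read off from first occurrences in the derivation.
To see that the types exist and are available early enough, offending
subterms are followed through substitution, cancellation and clause
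application. The argument takes nine lemmas (Lemmas~3--11 there) and a
final case analysis.

Our proof never asks where a subterm came from. Messages modulo XOR form a
vector space. We retract the span of the dominated messages onto the
dominated messages, in a way that commutes with adding the dominating
messages and keeps known and unknown messages apart. This takes two short
lemmas of linear algebra. We then apply the retraction to the arguments of
every free function symbol. The resulting map respects the XOR equations
by construction, and it sends every derivable atom to one derivable from
$T^+$.

Tracing subterms requires that the variables in the conclusion of a clause
occur in its premises \cite[Lemma~9]{KT}. A footnote in \cite{KT} relaxes
this for variables that only take dominated values. We need no condition
on variables. We treat the derivation problem only, and do not revisit the
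extension to authentication in \cite{KT}.

\paragraph{Related work.}
Domination, the normal form and $T^+$ are due to K\"usters and Truderung,
as is the plan of using a map $\Delta$ that commutes with dominated terms.
The first case in our Lemma~\ref{lem:retract} plays the role of their
types. The soundness argument is theirs, and our Lemma~\ref{lem:lift} is
their Lemma~14, which we prove again with the same substitution and fewer
cases. That lemma is a syntactic relative of the finite variant property
\cite{CD}. What is new here is the construction of $\Delta$ and the proof
of its properties.

Our comparisons and numbering refer to the arXiv version \cite{KT}; we
have not consulted the text of the journal version \cite{KTj}. The
reduction was optimized by Chen, van Deursen and Pang \cite{CDP}, and a
counterpart for Diffie-Hellman exponentiation was given in \cite{KTdh}.
We know of no other proof of the XOR theorem.

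Our construction can be read as building a model of $T$ from the
consequences of $T^+$. The use of models to certify secrecy was developed
by Selinger \cite{Sel} and Goubault-Larrecq \cite{Gou}. Regrouping a sum
so that equal summands cancel, as in Lemma~\ref{lem:span}, is familiar
from intruder deduction with XOR \cite{CKRT,CS}.

\paragraph{Structure of this paper.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:dom}
constructs $\Delta$. Section~\ref{sec:red} recalls $T^+$, illustrates it,
and proves the theorem.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall the setting of \cite{KT} and introduce a small
running example.

\subsection*{Horn theories}

Terms are built from variables, the binary symbol $\oplus$, the constant
$0$, and free function symbols. A \emph{message} is a ground term. A term
with top symbol $\oplus$ is a \emph{sum}. All other terms, including
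variables, are \emph{standard}. Every term is built by $\oplus$ from a
unique list of standard terms, its \emph{factors}.

Let $\sim$ be the congruence induced by associativity and commutativity
(AC) of $\oplus$ and by the equations $x\oplus x=0$ and $x\oplus0=x$. It
is preserved by substitution. Applying the last two equations from left to
right, modulo AC, for as long as possible yields the \emph{reduced form}
of a term. We use the standard fact that two terms are equivalent iff
their reduced forms agree modulo AC (see, e.g., \cite{CKRT,CS}).

An \emph{atom} has the form $q(t)$ for a unary predicate $q$. Notation for
terms extends to atoms through their arguments. A \emph{Horn theory} $T$
is a finite set of clauses $a_1,\dots,a_n\to a_0$, where $n\ge0$ and the
$a_i$ are atoms. A \emph{syntactic derivation} from $T$ is a finite
sequence of ground atoms such that each of them equals $a_0\theta$, for a
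clause of $T$ and a substitution $\theta$ for which
$a_1\theta,\dots,a_n\theta$ equal earlier atoms. We write $T\vdash b$ if
$b$ equals the last atom of such a derivation. Replacing equality by
$\sim$ throughout defines \emph{derivations modulo XOR} and
$T\vdash_\oplus b$.

\subsection*{Domination and normal forms}

Fix a finite, linearly ordered set $\C$ of pairwise inequivalent, reduced,
standard messages. Let $\CC$ be the set of terms equivalent to
$c_1\oplus\dots\oplus c_n$ for some $c_1,\dots,c_n\in\C$, where $n=0$
gives $0$. This set is closed under $\oplus$, $\sim$ and substitution.

A term is \emph{($\C$-)dominated} if each of its subterms $s\oplus t$ has
$s\in\CC$ or $t\in\CC$. Subterms of dominated terms are dominated. A
clause is dominated if its terms are, and a theory is dominated if it
consists of the $\oplus$-rule and dominated clauses.\footnote{The presence
of the $\oplus$-rule is implicit in \cite[Theorem~1]{KT}, since $T^+$
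always simulates it. Only soundness uses it.} In particular, finitely many
clauses in which every $\oplus$ has a ground argument, called
\emph{$\oplus$-linear} in \cite{KT}, are dominated for a suitable $\C$.

The \emph{normal form} $\nf t$ is obtained by reducing $t$ and then
arranging every maximal sum in it as
\[
 \bigl(c_1\oplus(c_2\oplus\cdots)\bigr)\oplus
 \bigl(s_1\oplus(s_2\oplus\cdots)\bigr).
\]
The $c_i$ are the factors equivalent to elements of $\C$, in the order of
$\C$. The $s_j$ are the other factors, in some fixed order of
$\sim$-classes. An empty group is omitted. On dominated terms this is the
normal form of \cite{KT}. We call $t$ \emph{normal} if $t=\nf t$, and we
write $\CN$ for the finite set of messages $\{\nf c\mid c\in\CC\}$.

Let $c*s$ stand for $c\oplus s$ if $c\neq0$, and for $s$ if $c=0$. The
definition gives:
\begin{compactitem}
\item[(N1)] $\nf t\sim t$, and $s\sim t$ iff $\nf s=\nf t$. The normal
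  form of a message is a message.
\item[(N2)] $\nf x=x$ for variables, and
  $\nf{f(t_1,\dots,t_n)}=f(\nf{t_1},\dots,\nf{t_n})$ for $f\ne\oplus$.
\item[(N3)] $\nf{c\oplus s}=\nf c*\nf s$ for $c\in\CC$ and standard
  $s\notin\CC$.
\end{compactitem}
Here and below, ``$f\neq\oplus$'' includes the constants.

\begin{lemma}\label{lem:shape}
If $t$ is dominated, then (a) at most one entry in its list of factors
lies outside $\CC$, and (b) $\nf t$ is dominated.
\end{lemma}
\begin{proof}
Both parts are by induction on $t$. For standard $t$, (a) is trivial and
(b) follows from (N2). Let $t$ be $c\oplus s$ or $s\oplus c$ with
$c\in\CC$. By induction, $c$ has at most one factor outside $\CC$. It
cannot have exactly one, since $c\in\CC$. So (a) follows from (a) for $s$.

The term $\nf t$ is $0$ or is built by $\oplus$ from the normal forms of
some of the factors of $t$, each used once. These normal forms are
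dominated by induction. At most one of them lies outside $\CC$, so every
$\oplus$ that joins them has an argument in $\CC$. This gives (b).
\end{proof}

\subsection*{Running example}

Let $c,n_1,n_2,k$ be constants, let $h$ be unary, and let $\C=\{c\}$. The
dominated theory $T_{ex}$ consists of the $\oplus$-rule and the clauses
\[
 \to\I(c\oplus n_1),\qquad \to\I(n_2),\qquad \I(x)\to\I(h(x\oplus c)).
\]
Modulo XOR, it derives $\I(c\oplus n_1\oplus n_2)$ and then
$\I(h(n_1\oplus n_2))$. Neither atom is dominated.

\section{Dominated Messages}\label{sec:dom}

In this section, we prove the proposition on which completeness rests. It
concerns messages only and does not mention derivations.

The normal messages form a vector space over $\mathbb F_2$ under
$m+m'=\nf{m\oplus m'}$. Let
\[
 D=\{m\mid m\text{ is a dominated normal message}\},\qquad K=D\cap\CC .
\]
By Lemma~\ref{lem:shape}(b), $K$ is a subspace and $K+D\subseteq D$. Thus
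$D$ is a union of cosets of $K$. By (N2), $D$ is closed under every
$f\neq\oplus$. By Lemma~\ref{lem:shape}(a), each element of $D\setminus K$
has the form $c*u$, where $c\in K$ and $u\in D$ is standard and outside
$\CC$. We call $u$ its \emph{core}.

\begin{definition}
Two elements of $D$, possibly equal, are \emph{compatible} if one of them
lies in $K$ or both have the same core. A set $U\subseteq D$ is
\emph{closed} if $d+d'\in U$ for all compatible $d,d'\in U$.
\end{definition}

In Section~\ref{sec:red}, $U$ will be the part of $D$ that the intruder
can derive in $T^+$.

\begin{proposition}\label{prop:delta}
For every closed $U\subseteq D$ there is a map $\Delta$ from messages to
$D$ with the following properties.
\begin{compactitem}
\item[\rm(D1)] If $s\sim t$, then $\Delta(s)=\Delta(t)$.
\item[\rm(D2)] If $t$ is a dominated term and $\theta$ maps its variables
  to messages, then $\Delta(t\theta)=\nf{t\theta^\Delta}$, where
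  $x\theta^\Delta=\Delta(x\theta)$.
\item[\rm(D3)] If $\Delta(s),\Delta(t)\in U$, then
  $\Delta(s\oplus t)\in U$.
\end{compactitem}
\end{proposition}

Property (D2) will take care of the dominated clauses, and (D3) of the
$\oplus$-rule. The idea is to define the map first on sums of elements of
$D$, without looking inside their factors, and then to apply it from the
leaves of a message to its root.

\paragraph{Proof of Proposition~\ref{prop:delta}.}
Let $A$ and $W$ be the closures under $+$ of $D$ and of $U$,
respectively. Then $A$ is a vector space containing $K$ and $W$. (If $U$
is empty, so is $W$.) We first show that long sums add no dominated
message to $U$.

\begin{lemma}\label{lem:span}
$W\cap D=U$.
\end{lemma}
\begin{proof}
Clearly $U\subseteq W\cap D$. Write $d\in W\cap D$ as $d_1+\dots+d_n$ with
$d_i\in U$ and $n\ge1$ minimal. No two summands are compatible, since we
could replace them by their sum. So if $n\ge2$, all $d_i$ lie outside $K$
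and their cores are distinct. None of these cores cancels, and $d$ has $n$
factors outside $\CC$, contrary to Lemma~\ref{lem:shape}(a). Hence $n=1$
and $d\in U$.
\end{proof}

The next lemma provides the retraction.

\begin{lemma}\label{lem:retract}
There is a map $\rho\colon A\to D$ that is the identity on $D$ and
satisfies, for all $m\in A$ and $c\in K$,
\[
 \rho(c+m)=c+\rho(m)\qquad\text{and}\qquad \rho(m)\in U\iff m\in W .
\]
\end{lemma}
\begin{proof}
We define $\rho$ on each coset $X\subseteq A$ of $K$ separately. It
suffices to find $m\in X$ and $d\in D$ with
\begin{equation}\label{eq:coset}
 c+m\in W\iff c+d\in W\qquad\text{for all }c\in K,
\end{equation}
and to put $\rho(c+m)=c+d$. The first property then holds by construction,
and the second by Lemma~\ref{lem:span}. If $X\subseteq D$, take any
$m\in X$ and $d=m$, so that $\rho$ is the identity on $D$. For the other
cosets there are two cases.

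\emph{Case 1: $X$ meets $W$.} Take $m\in X\cap W$ and $d=0$. Since $W$ is
closed under $+$ and $(c+m)+m=c$, we have \eqref{eq:coset}.

\emph{Case 2: $X$ does not meet $W$.} Take any $m\in X$, so that
$m\notin K+W$. Write $m=d_1+\dots+d_n$ with $d_i\in D$ and $n\geq1$. Since
$K+W$ is closed under $+$, some $d_i$ lies outside $K+W$. For $d=d_i$,
both sides of \eqref{eq:coset} are false for every $c$.
\end{proof}

We can now construct $\Delta$. Evaluate messages in $A$ by
\begin{align*}
 v(s\oplus t)&=v(s)+v(t),\\
 v(f(t_1,\dots,t_n))&=f\bigl(\rho(v(t_1)),\dots,\rho(v(t_n))\bigr)\in D
   \qquad(f\ne\oplus),
\end{align*}
and put $\Delta(t)=\rho(v(t))$.

The map $v$ is evaluation in an algebra with carrier $A$, in which
$\oplus$ and $0$ are the addition and the zero of a vector space over
$\mathbb F_2$. This algebra satisfies the XOR equations. Hence $s\sim t$
implies $v(s)=v(t)$, which gives (D1). By Lemma~\ref{lem:retract},
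$\Delta(t)\in U$ iff $v(t)\in W$. As $W$ is closed under $+$, this gives
(D3).

For (D2), note first that $v(t)=\nf t$ for every dominated message $t$.
This follows by induction on $t$, because $\rho$ fixes the normal forms of
the subterms of $t$ by Lemma~\ref{lem:shape}(b). We now prove (D2) by
induction on $t$. For a variable it is the definition of $\theta^\Delta$.
If $t=f(t_1,\dots,t_n)$ with $f\neq\oplus$, then $\rho$ fixes
$v(t\theta)\in D$, so by induction and (N2)
\[
 \Delta(t\theta)=f(\Delta(t_1\theta),\dots,\Delta(t_n\theta))
 =\nf{t\theta^\Delta}.
\]
Otherwise $t$ is $c\oplus s$ or $s\oplus c$ with $c\in\CC$ dominated. Then
$\nf c\in K$, and every instance of $c$ is equivalent to $\nf c$. Hence
$v(c\theta)=v(\nf c)=\nf c$, and
\[
 \Delta(t\theta)=\rho\bigl(\nf c+v(s\theta)\bigr)=\nf c+\Delta(s\theta)
 =\nf c+\nf{s\theta^\Delta}=\nf{t\theta^\Delta}.
\]
This proves Proposition~\ref{prop:delta}.\qed

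\section{The Reduction}\label{sec:red}

We now recall the theory $T^+$ of \cite{KT} and state the theorem
(Section~\ref{sec:fun}). We then return to the running example
(Section~\ref{sec:ex}) and give the proof (Section~\ref{sec:proof}).

\subsection{The Reduction Function}\label{sec:fun}

A subterm of a dominated clause $R$ is \emph{fragile} if it is standard,
is not ground, and occurs in $R$ as an argument of $\oplus$.

\begin{definition}[\cite{KT}]\label{def:sigma}
The set $\Sigma(R)$ consists of the substitutions $\sigma$ on the
variables of $R$ such that each variable $x$ satisfies one of the
following conditions:
\begin{compactenum}[(i)]
\item $x\sigma=x$;
\item $x$ is fragile and $x\sigma=c\oplus x$ for some
  $c\in\CN\setminus\{0\}$;
\item $x$ occurs in a fragile subterm $s$, and $x\sigma=x\theta$ for some
  substitution $\theta$ with dominated normal values such that
  $s\theta\in\CC$.
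\end{compactenum}
\end{definition}

This set is finite. Indeed, for dominated $s$, the class of $s\theta$
determines the class of $x\theta$ for each variable $x$ of $s$. This
follows by induction on $s$, since each $\oplus$ has an argument whose
class does not depend on $\theta$ and can be cancelled.

For a dominated theory $T$, the theory $T^+$ consists of the clauses
\begin{equation}\label{r:prot}
 \nf{a_1\sigma},\dots,\nf{a_n\sigma}\to\nf{a_0\sigma}
\end{equation}
for all dominated clauses $R=(a_1,\dots,a_n\to a_0)$ of $T$ and all
$\sigma\in\Sigma(R)$, together with the following clauses for all
$c,c'\in\CN$:
\begin{align}
 \I(c),\ \I(c')&\to\I(\nf{c\oplus c'}),\label{r:const}\\
 \I(c),\ \I(x)&\to\I(c*x),\label{r:pop}\\
 \I(c),\ \I(c'*x)&\to\I(\nf{c\oplus c'}*x),\label{r:variant}\\
 \I(c*x),\ \I(c'*x)&\to\I(\nf{c\oplus c'}).\label{r:gen}
\end{align}

The following is Theorem~1 of \cite{KT}, without its condition on the
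variables of a clause.

\begin{theorem}\label{thm:main}
Let $T$ consist of the $\oplus$-rule and finitely many $\C$-dominated
clauses, and let $b$ be a $\C$-dominated ground atom in normal form. Then
$T\vdash_\oplus b$ if and only if $T^+\vdash b$.
\end{theorem}

\subsection{Example}\label{sec:ex}

In the last clause of $T_{ex}$, the variable $x$ is fragile, and $x\sigma$
ranges over $x$, $c\oplus x$, $0$ and $c$. So $T_{ex}^+$ contains
\[
 \I(x)\to\I(h(c\oplus x)),\quad \I(c\oplus x)\to\I(h(x)),\quad
 \I(0)\to\I(h(c)),\quad \I(c)\to\I(h(0)).
\]
Here $K=\{0,c\}$. The set $U$ of those $d\in D$ with
$T_{ex}^+\vdash\I(d)$ consists of $0$, $c\oplus n_1$, $n_2$ and some
messages with top symbol $h$.

The coset $\{n_1+n_2,\ c+n_1+n_2\}$ meets $W$ in its second element only.
Thus $\rho(c+n_1+n_2)=0$ and $\rho(n_1+n_2)=c$. So $\Delta$ turns the two
non-dominated atoms of Section~\ref{sec:prelim} into $\I(0)$ and
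$\I(h(c))$, and the third clause above leads from one to the other. The
coset of $n_2+k$ does not meet $W$, and we may take $\rho(n_2+k)=k$. An
unknown sum is thus represented by an unknown summand.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first check that the clauses \eqref{r:prot} cover, syntactically, the
normal forms of all instances of $R$ over $D$.

\begin{lemma}\label{lem:lift}
Let $R$ be a dominated clause, and let $\theta$ map its variables to $D$.
There are $\sigma\in\Sigma(R)$ and a substitution $\tau$ such that
$\nf{t\sigma}\tau=\nf{t\theta}$ for every subterm $t$ of $R$.
\end{lemma}
\begin{proof}
For each variable $x$ of $R$, use the first case that applies.
\begin{compactenum}[(a)]
\item If $x$ occurs in a fragile $s$ with $s\theta\in\CC$, put
  $x\sigma=x\tau=x\theta$.
\item If $x$ is fragile, then $x\theta\notin\CC$, so $x\theta=e*u$ with
  $e\in K$ and core $u$. Put $x\sigma=e*x$ and $x\tau=u$.
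\item Otherwise, put $x\sigma=x$ and $x\tau=x\theta$.
\end{compactenum}
Then $\sigma\in\Sigma(R)$ and $x\sigma\tau=x\theta$, and both $x\sigma$
and $x\theta$ are normal. This proves the claim for variables. We continue
by induction on $t$. For $t=f(t_1,\dots,t_n)$ with $f\ne\oplus$, use (N2).

Let $t$ be a sum. By Lemma~\ref{lem:shape}(a), $t\sim c\oplus s$ for some
$c\in\CN$ and some factor $s$ of $t$. If $s\sigma$ is ground, then
$s\sigma=s\theta$, so $\nf{t\sigma}$ is the message $\nf{t\theta}$ and we
are done. Otherwise $s$ is fragile. Moreover $s\theta\notin\CC$, for
otherwise case (a) would apply to all variables of $s$ and make $s\sigma$
ground.

If $s$ is a variable $x$, it therefore falls under case (b). By (N3),
\[
 \nf{t\sigma}\tau=(\nf{c\oplus e}*x)\tau=\nf{c\oplus e}*u=\nf{t\theta}.
\]
If $s$ is not a variable, then $s\sigma$ and its instance $s\theta$ are
both standard and outside $\CC$. By (N3) and induction,
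$\nf{t\sigma}\tau=c*(\nf{s\sigma}\tau)=c*\nf{s\theta}=\nf{t\theta}$.
\end{proof}

\paragraph{Soundness.}
Up to $\sim$, each clause \eqref{r:prot} is an instance of a clause of
$T$, and each of the clauses \eqref{r:const}--\eqref{r:gen} is an instance
of the $\oplus$-rule. So every syntactic derivation from $T^+$ is a
derivation from $T$ modulo XOR.

\paragraph{Completeness.}
Let $U=\{d\in D\mid T^+\vdash\I(d)\}$. This set is closed. Indeed,
\eqref{r:const} adds two elements of $K$; by (N3), \eqref{r:variant} adds
an element of $K$ to an element with a core; and \eqref{r:gen} adds two
elements with the same core. Take $\Delta$ from
Proposition~\ref{prop:delta}. We claim that, for every ground atom $q(t)$,
\begin{equation}\label{eq:claim}
 T\vdash_\oplus q(t)\quad\text{implies}\quad T^+\vdash q(\Delta(t)).
\end{equation}

We use induction on the length of the derivation. Suppose that its last
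step applies the clause $R=(q_1(t_1),\dots,q_n(t_n)\to q(t_0))$ with the
substitution $\theta$. We may assume that $\theta$ maps all variables of
$R$ to messages, by substituting $0$ for any variables that remain. By
induction, $T^+\vdash q_i(\Delta(t_i\theta))$ for $1\le i\le n$. By (D1),
it suffices to show $T^+\vdash q(\Delta(t_0\theta))$.

If $R$ is the $\oplus$-rule, this is (D3). Otherwise $R$ is dominated.
Since $\theta^\Delta$ takes its values in $D$, Lemma~\ref{lem:lift} and
(D2) give $\sigma\in\Sigma(R)$ and $\tau$ with
\[
 \nf{t_i\sigma}\tau=\nf{t_i\theta^\Delta}=\Delta(t_i\theta)
 \qquad(0\le i\le n).
\]
So the clause \eqref{r:prot} for $R$ and $\sigma$, applied with $\tau$,
yields $q(\Delta(t_0\theta))$. This proves \eqref{eq:claim}.

Finally, let $b=q(t)$. Since $t$ is a dominated normal message, (D2) gives
$\Delta(t)=\nf t=t$. By \eqref{eq:claim}, $T\vdash_\oplus b$ implies
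$T^+\vdash b$.\qed

\end{document}
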